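# Counting Maximal Regions of EM Algorithm over Gaussian Mixture Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A run of EM on a Gaussian mixture cannot leave a *maximal region*, a set of configurations whose boundary has lower likelihood than the run has already reached. Such regions were introduced in order to abandon poor restarts early. We ask how many of them a data set can have, and how many restarts it takes to visit them all. The answer depends on the depth $h$ of the regions, the drop in log likelihood from peak to boundary. For any $n$ points in $\mathbb R^d$ and $k$ components with unrestricted covariances, we construct a list of $O(n^{d(k-1)}(1+n/h)^{33kd^2})$ initial configurations such that every maximal region of depth $h$ traps one of the resulting runs. Nothing is assumed about the distribution, separation or conditioning of the data. When $h$ is proportional to $n$, the order $n^{d(k-1)}$ is exactly optimal. At constant depth the worst-case count rises to $n^{\Theta(kd^2)}$.

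## 1. Introduction

Gaussian mixtures are usually fitted by the EM algorithm (Dempster et al., 1977). The likelihood has many local optimums, so EM is restarted from several initial configurations. Zhang, Dai and Tung (2008) observed that a run is trapped in any region whose boundary lies below its current likelihood. They called this a maximal region, and proposed to stop a run once it is trapped in an unpromising one.

Each maximal region certifies the fate of the runs that it traps. It is therefore natural to ask how many different certificates one data set can require. Say that a region has *depth* $h$ if the log likelihood on its boundary is at least $h$ below its peak. Such a region traps a run that still has up to $h$ to gain, so deep regions are the ones that permit early stopping.

It is not obvious that there is any good bound. The solution space is not compact, the likelihood is unbounded, and the data may have structure at about $n$ different scales. The size of a grid on the solution space would depend on the spread of the data.

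In this paper, we determine how the number of regions depends on their depth. Let $\mathcal N(n,h)$ be the largest number of pairwise disjoint maximal regions of depth $h$, over all data sets of $n$ points in $\mathbb R^d$. For fixed $d\ge1$ and $k\ge2$, all large $n$ and every $h>0$, we prove

$$c\max\Big\{n^{d(k-1)},\Big(\frac{n}{h+\ln n}\Big)^{(k-1)d(d-1)/8}\Big\}\le\mathcal N(n,h)\le Cn^{d(k-1)}\Big(1+\frac nh\Big)^{33kd^2}.\tag{1}$$

Thus the count is $\Theta(n^{d(k-1)})$ at depth $\delta n$ for any fixed $\delta>0$, with no logarithmic gap. Shallow regions obey a different law. Their exponent is quadratic in $d$, and for $d\ge10$ they can outnumber $n^{d(k-1)}$ by a power of $n$. The upper bound comes from an explicit deterministic list of restarts.

Two facts explain the exponent $d(k-1)$. First, a component of a local optimum is roughly described by a simplex of $d+1$ data points, and a cycle argument shows that only $O(n^d)$ descriptions are needed. Second, the flattest component can be recovered from the others with a number of guesses that depends on $n/h$ but not otherwise on $n$.

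Section 2 gives the definitions and reviews earlier work. Section 3 proves the first fact and Section 4 the second. Section 5 presents the restart algorithm, Section 6 constructs the data sets for the lower bounds, and Section 7 concludes.

## 2. Model and Related Works

Throughout, $d\ge1$ and $k\ge2$ are fixed and $n\ge n_0(d,k)$. Unless stated otherwise, $c$, $C$ and implied constants are positive and depend only on $d$ and $k$.

### 2.1. Gaussian Mixture Model and EM Algorithm

The data are $x_1,\dots,x_n\in\mathbb R^d$, with repetitions allowed. A configuration $\Theta$ consists of positive weights $\pi_j$ summing to one and Gaussian densities $\phi_j$ with means $\mu_j$ and covariances $\Sigma_j\succ0$. The configurations form the solution space $\mathcal S$. For a row-stochastic matrix $\Phi=(\tau_{ij})$, put

$$L(\Theta,\Phi)=\sum_{i,j}\tau_{ij}\ln\frac{\pi_j\phi_j(x_i)}{\tau_{ij}},\qquad \ell(\Theta)=\max_\Phi L(\Theta,\Phi)=\sum_i\ln\sum_j\pi_j\phi_j(x_i).$$

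The E-step maximizes $L$ over $\Phi$, which gives the posterior probabilities. The M-step maximizes it over $\Theta$. A *local optimum* is a local maximum of $\ell$ on $\mathcal S$, and it is a fixed point of EM. We assume that the data affinely span $\mathbb R^d$, since otherwise there is none.

Following Hosseini and Sra (2015), we encode a Gaussian by one matrix. Let $r=d+1$ and $v_i=(1,x_i)\in\mathbb R^r$. Every positive definite $r\times r$ matrix can be written uniquely as

$$G=\begin{pmatrix}s&s\mu^T\\ s\mu&s\mu\mu^T+\Sigma\end{pmatrix}.$$

Let $\phi_G$ be the density of $N(\mu,\Sigma)$. We have $\det G=s\det\Sigma$ and $v_i^TG^{-1}v_i=1/s+(x_i-\mu)^T\Sigma^{-1}(x_i-\mu)$. Since $\ln s+1/s\ge1$,

$$\ln\phi_G(x_i)\ge-\tfrac12\big(\ln\det G+v_i^TG^{-1}v_i-1+d\ln2\pi\big),\tag{2}$$

with equality if $s=1$.

Consider one component of a local optimum, with posteriors $\tau_1,\dots,\tau_n$. Its *mass* and *moment matrix* are

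$$N=\sum_i\tau_i,\qquad S=\frac1N\sum_i\tau_iv_iv_i^T.$$

The fixed-point equations say that its weight is $N/n$ and its density is $\phi_S$.

### 2.2. Maximal Regions and Their Depth

A closed set $R\subseteq\mathcal S$ is a **maximal region of depth $h>0$** if $\ell$ attains its maximum over $R$ at some $\Theta^*$, the *peak*, and $\ell\le\ell(\Theta^*)-h$ on the boundary of $R$. The peak is then a local optimum. A region of depth $h$ also has every smaller depth.

We use the local trapping property of Zhang et al. (2008) in the following form.

**Lemma 1** *Let $R$ have depth $h$ and peak $\Theta^*$. If $\Theta\in R$, and both $L(\Theta,\Phi)$ and $L(\Theta',\Phi)$ exceed $\ell(\Theta^*)-h$ for some $\Phi$, then $\Theta'\in R$. In particular, EM never leaves $R$ from a start in $R$ with $\ell>\ell(\Theta^*)-h$.*

**Proof:** The function $L(\cdot,\Phi)$ is concave in the coordinates $(\pi_j,\Sigma_j^{-1},\Sigma_j^{-1}\mu_j)$. On the segment from $\Theta$ to $\Theta'$ in these coordinates, $\ell\ge L(\cdot,\Phi)>\ell(\Theta^*)-h$. The segment therefore misses the boundary of $R$. For an EM iteration, take $\Phi$ to be the current posterior. □

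### 2.3. Earlier Counts and Initialization Methods

Améndola et al. (2016) showed that the number of critical points of $\ell$ cannot be bounded independently of $n$. They exhibit $n/2$ nontrivial critical points for $d=1$ and $k=2$. Jin et al. (2016) proved that bad local optimums exist even for the population likelihood, and that random initialization can fail. Chen et al. (2020) describe the structure of population local optimums.

Existing guarantees for initialization and candidate lists need assumptions. Dasgupta and Schulman (2007) treat samples from separated spherical Gaussians. Blömer et al. (2016) build candidate lists for hard clustering with spherical components, under a lower bound on the distances between points. The coresets of Lucic et al. (2018) restrict the covariance eigenvalues. We know of no earlier polynomial bound, valid for all data and unrestricted covariances, on the number of deep local optimums or on the restarts needed to reach them.

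Our notion of depth is essentially that of Hajek (1988). For $d=1$, Section 3 is close to the well-separated pair decomposition of Callahan and Kosaraju (1995). Kerber and Sharathkumar (2013) extend that decomposition to simplices using Euclidean distances, which do not control the likelihood of a very thin Gaussian. We instead use cycle-free families of simplices, the higher-dimensional forests studied by Kalai (1983).

### 2.4. Tools

Positive definite matrices $A,B$ are **$t$-comparable** if $t^{-1}B\preceq A\preceq tB$. Let $\nu=r(r+1)/2$.

**Lemma 2** *Let $A\succ0$, $t\ge1$ and $0<\epsilon\le1$. There is a set of at most $(Ct^2/\epsilon)^\nu$ positive definite matrices that contains, for every $B$ that is $t$-comparable to $A$, a matrix $G$ with $B\preceq G\preceq(1+\epsilon)B$. Consequently, a family of such matrices $B$, no two of them 2-comparable, has at most $(Ct^2)^\nu$ members.*

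**Proof:** By a congruence, assume $A=I$. Round the entries of $B$ to multiples of $\epsilon/(2rt)$, and add $\epsilon I/(2t)$ to obtain $G$. Then $0\preceq G-B\preceq\epsilon I/t\preceq\epsilon B$. For the last claim take $\epsilon=1$, and note that two matrices with the same $G$ are 2-comparable. □

We also use two published theorems.

**Nets** (Haussler & Welzl, 1987). Consider a finite measure on a finite set, and a family of subsets of bounded VC dimension. For $0<\eta<1$, some set of $O(\eta^{-1}\ln(2/\eta))$ points meets every member that has more than an $\eta$ fraction of the measure. Such a set is an *$\eta$-net*. The theorem applies to sets defined by at most two quadratic inequalities in $\mathbb R^r$.

**Boxes** (Erdős, 1964). A family of more than $Cn^{d-2^{1-d}}$ subsets of size $d$ of an $n$-set contains all $2^d$ transversals of some $d$ disjoint pairs.

Table 1: Table of Notations

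| Notation | Description |
|---|---|
| $n,d,k$ | numbers of points, dimensions and components |
| $r,\nu$ | $d+1$ and $r(r+1)/2$ |
| $v_i$ | the lifted point $(1,x_i)$ |
| $N,S$ | mass and moment matrix of a component |
| $h$ | depth of a maximal region |
| $\epsilon$ | accuracy per data point, $0<\epsilon\le1/2$ |
| $\mathcal G$ | candidate matrices for an arbitrary component |
| $\mathcal L(\sigma)$ | candidate matrices for the last component |

## 3. Covering Property

A matrix $G\succ0$ **fits** a component if

$$N\ln\det(S^{-1}G)\le r\epsilon n\qquad\text{and}\qquad\sum_i\tau_iv_i^TG^{-1}v_i\le rN+r\epsilon n.\tag{3}$$

By (2), replacing $\phi_S$ with $\phi_G$ then lowers $L$ by at most $r\epsilon n$. This section proves the following theorem.

**Theorem 1** *For every data set, there is a set $\mathcal G$ of at most $Cn^d\epsilon^{-3\nu-3}$ matrices such that every component of every local optimum is fitted by a member of $\mathcal G$.*

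A *simplex* is a set of $r$ indices whose data points are affinely independent. Its matrix is $V=\sum v_iv_i^T$, summed over these indices.

A **code** $(p,\iota,m)$ consists of an index $p$, called its *anchor*, a $d$-tuple $\iota$ that forms a simplex with $p$, and powers of two $m_1,\dots,m_d\in[1,2n]$. We write $V(p,\iota)$ for the matrix of that simplex. The code has *weight* $1/(m_1\cdots m_d)$ and matrix

$$A(p,\iota,m)=nv_pv_p^T+\sum_{a=1}^dm_av_{\iota_a}v_{\iota_a}^T.$$

The total weight of all pairs $(\iota,m)$ is at most $(2n)^d$.

For a component, let $q_i=v_i^TS^{-1}v_i\ge1$, and call $\{i:q_i\le2r\}$ its *core*. Since $\sum_i\tau_iq_i=rN$ and $\tau_i\le1$, the core has at least $N/2$ indices.

**Lemma 3** *There are constants $K\ge1$ and $\beta\in(0,1)$ with the following property. Let $p$ be in the core of a component of a local optimum. Put $N^+=\max\{N,16r\}$ and $T=N^+S+nv_pv_p^T$. Then*

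$$N^+S\preceq T\preceq3rnS,\tag{4}$$

*and the codes with anchor $p$ whose matrices are $K$-comparable to $T$ have total weight at least $\beta$.*

**Proof:** Inequality (4) follows from $N^+\le n$ and $v_pv_p^T\preceq q_pS$.

We first show that very distant points carry little of $S$. Replace the covariance $\Sigma$ of the component by $\Sigma/t$. The second derivative of $\ell$ at $t=1$ is

$$-\frac{Nd}2+\frac14\sum_i\tau_i(1-\tau_i)(q_i-r)^2,$$

and it is nonpositive at a local optimum. Put $\alpha_i=\tau_iq_i/N$. Then $\sum_i\alpha_i=r$, and $\alpha_i\le1$ because $\tau_iv_iv_i^T\preceq NS$.

Let $U=\{i:q_i\le2N^+\}$. For $i\notin U$ we have $\tau_i\le N/q_i<1/2$ and $q_i-r\ge q_i/2$. Hence $\sum_{i\notin U}\alpha_iq_i\le16d$. As $q_i>32r$ outside $U$, this gives $\sum_{i\notin U}\alpha_i\le1/2$.

The unit vectors $y_i=S^{-1/2}v_i/\sqrt{q_i}$ satisfy $\sum_i\alpha_iy_iy_i^T=I$, so $\sum_{i\in U}\alpha_iy_iy_i^T\succeq I/2$. Therefore, for every unit vector $e$, the indices $i\in U$ with $\langle y_i,e\rangle^2\ge1/(4r)$ have $\alpha$-mass at least $1/4$.

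Start with $y_p$ and choose $\iota_1,\dots,\iota_d$ successively among such indices, each time fixing an $e$ orthogonal to the vectors already chosen. The resulting tuples satisfy $\sum_\iota\prod_a\alpha_{\iota_a}\ge4^{-d}$. For each of them, $y_py_p^T+\sum_ay_{\iota_a}y_{\iota_a}^T$ has trace $r$ and determinant at least $(4r)^{-d}$. Thus $S$ is $C$-comparable to

$$v_pv_p^T/q_p+\sum_av_{\iota_a}v_{\iota_a}^T/q_{\iota_a}.$$

Choose a power of two $m_a\ge1$ in $[N^+/q_{\iota_a},\,2N^+/q_{\iota_a}]$, which is possible because $\iota_a\in U$. Then $T$ is $K$-comparable to $A(p,\iota,m)$ for a constant $K$. Finally, $\alpha_i\le\min\{1,q_i/N\}\le16rq_i/N^+$, so $\alpha_{\iota_a}\le32r/m_a$. We may take $\beta=(128r)^{-d}$. □

There can be about $n^{d+1}$ simplices, and the next lemma saves a factor of $n$. A nonempty family of simplices is a *cycle* if every set of $d$ indices lies in an even number of them.

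**Lemma 4** *There is a constant $K_0$ such that every cycle of $s$ simplices contains two whose matrices are $K_0s^2$-comparable.*

**Proof:** A generic ray from a generic point crosses the boundary of a geometric simplex an odd number of times exactly when the point lies inside it. Each facet occurs an even number of times in the cycle. So almost every point lies in an even number of its simplices.

A simplex $\Delta$ of largest volume is therefore covered by the others, up to a null set. Hence some other simplex $\Delta'$ has

$$\operatorname{vol}(\Delta\cap\Delta')\ge\operatorname{vol}(\Delta)/s\ge\operatorname{vol}(\Delta')/s.$$

Let $f$ be a nonzero affine function. The part of $\Delta$ where $|f|\le\eta\max_\Delta|f|$ has relative volume at most $C\eta$. Indeed, we may take $\Delta$ to be the standard simplex and $\eta\le1/2$, and then this part is empty or lies in a slab of width $C\eta$.

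It follows that $\max_\Delta|f|\le Cs\max_{\Delta\cap\Delta'}|f|$, and likewise for $\Delta'$. For $f(x)=\langle b,(1,x)\rangle$, the value $b^TVb$ lies between $\max f^2$ and $r\max f^2$ over the simplex of $V$. The claim follows. □

A loss polynomial in $n$ is harmless for a component of small mass. The remaining components need a constant loss, but their anchors can be taken from a small set $P$.

Call a code with anchor in $P$ *popular* if the codes with the same anchor and a $K^2$-comparable matrix have total weight at least $\beta$. Let $\mathcal F$ be a maximal family of popular codes, no two of which have $5K^4$-comparable matrices.

**Lemma 5** *We have $|\mathcal F|\le C|P|n^d$. If $|P|\le\ln^4n$, then $|\mathcal F|\le Cn^d$.*

**Proof:** For each member of $\mathcal F$, fix an inclusion-minimal set of codes witnessing its popularity, and say that it *owns* these codes. Their total weight lies in $[\beta,2]$. No code has two owners, since the owners would have $K^4$-comparable matrices. Hence $\beta|\mathcal F|\le|P|(2n)^d$.

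Now suppose $|P|\le\Lambda:=\ln^4n$. We write polylog for any bound $(\ln n)^{O(1)}$.

*Step 1: few members are irregular.* Call a member *irregular* if it owns a code $(p,\iota,m)$ whose matrix $A$ satisfies

$$4/n\le v_{p'}^TA^{-1}v_{p'}\le K_1:=4^rK_0\quad\text{for some }p'\in P.$$

Put $u_0=\sqrt n\,v_p$ and $u_a=\sqrt{m_a}\,v_{\iota_a}$, and expand $v_{p'}=\sum_{a=0}^d\gamma_au_a$. Then $\|\gamma\|^2=v_{p'}^TA^{-1}v_{p'}$. Comparing first coordinates gives

$$|\gamma_0|\le n^{-1/2}+\sqrt2\sum_{a\ge1}|\gamma_a|\le\|\gamma\|/2+\sqrt2\sum_{a\ge1}|\gamma_a|.$$

So $|\gamma_a|\ge\|\gamma\|/(5d)$ for some $a\ge1$. Replacing this $u_a$ by $v_{p'}/\|\gamma\|$ turns $A=\sum_bu_bu_b^T$ into a $C$-comparable matrix.

After rounding $\|\gamma\|^2$ to a power of two, there are only $n^{d-1}\cdot\text{polylog}$ possibilities for the new matrix. By Lemma 2, each accounts for $O(1)$ members. Thus $o(n^d)$ members are irregular.

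*Step 2: reduction to two anchors.* It suffices to show that the regular members own total weight $O(n^d)$. Pairs $(\iota,m)$ that occur with at most one anchor among these codes contribute at most $(2n)^d$. Pairs of weight below $\Lambda^{-2}$ contribute at most

$$|P|\,n^d\Lambda^{-1}\sum_m(m_1\cdots m_d)^{-1/2}=O(n^d).$$

Fix $m$ of weight at least $\Lambda^{-2}$ and distinct $p,p'\in P$. There are polylog such choices. Let $\mathcal H$ be the set of tuples $\iota$ for which both $(p,\iota,m)$ and $(p',\iota,m)$ have regular owners. It remains to prove

$$|\mathcal H|\le n^{d-2^{1-d}}\cdot\text{polylog}.\tag{5}$$

*Step 3: few tuples conflict.* Say that distinct $\iota,\iota'\in\mathcal H$ *conflict* if $V(p_1,\iota)$ and $V(p_2,\iota')$ are $K_1$-comparable for some $p_1,p_2\in\{p,p'\}$.

Fix $\iota,p_1,p_2$. The matrices $V(p_2,\iota')$ of the conflicting tuples are pairwise $K_1^2$-comparable, and they remain so after adding $(n-1)v_{p_2}v_{p_2}^T$. Since $m_a\le\Lambda^2$, the matrices $A(p_2,\iota',m)$ are pairwise $K_1^2\Lambda^2$-comparable. By Lemma 2, these codes have polylog owners. Each owner has at most $2\Lambda^2$ codes of weight at least $\Lambda^{-2}$.

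So each tuple has polylog conflicts, and there is a conflict-free $\mathcal H'\subseteq\mathcal H$ of size at least $|\mathcal H|/\text{polylog}$. Two orderings of one set conflict, so we may regard $\mathcal H'$ as a family of $d$-sets.

*Step 4: there is no box.* Suppose that $\mathcal H'$ contains all transversals of $d$ disjoint pairs. Adding $p$ or $p'$ to each transversal gives a cycle of $2^r$ simplices. By Lemma 4, two of them have $K_1$-comparable matrices. As $\mathcal H'$ has no conflicts, these matrices are $V(p,\iota)$ and $V(p',\iota)$ for a single $\iota$.

Let $A=A(p,\iota,m)$ and $A'=A(p',\iota,m)$. We have $v_{p'}v_{p'}^T\preceq K_1V(p,\iota)\preceq K_1A$. Regularity improves this to $nv_{p'}v_{p'}^T\preceq4A$, so $A'\preceq5A$. By symmetry, $A\preceq5A'$.

The owners of the two codes thus have $5K^4$-comparable matrices, and must coincide. This is impossible because their anchors differ. The theorem of Erdős now gives (5). □

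**Proof for Theorem 1**

Call a component *light* if $N\le\epsilon n/((4r+4)\ln n)$, and *heavy* otherwise.

*Light components.* Take a maximal family of simplices, no two of which have $K_0n^{2r}$-comparable matrices. By Lemma 4 it contains no cycle. Its facet-incidence vectors are thus linearly independent over $\mathbb F_2$, so it has at most $\binom nd$ members.

By Lemma 3, $S$ is $Cn$-comparable to the matrix of some simplex. Hence it is $n^{2r+2}$-comparable to the matrix $V$ of a member of the family. The matrix $G=n^{2r+2}V$ satisfies $S\preceq G\preceq n^{4r+4}S$, which gives (3) for a light component. Put all these matrices $G$ in $\mathcal G$.

*Heavy components.* Let $P$ be an $\eta$-net for ellipsoids under the counting measure on the indices, where $\eta=\epsilon/((8r+8)\ln n)$. If $\epsilon\ge1/\ln n$, then $|P|\le\ln^4n$. Otherwise $|P|\le C\epsilon^{-3}$. In both cases Lemma 5 gives $|\mathcal F|\le Cn^d\epsilon^{-3}$.

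The core of a heavy component contains some $p\in P$. The codes supplied by Lemma 3 are then popular, so $T$ is $5K^5$-comparable to the matrix $A$ of a member of $\mathcal F$. Set

$$B=(S^{-1}+\epsilon nT^{-1})^{-1}\preceq S.$$

By (4), $\epsilon nT^{-1}\preceq B^{-1}\preceq4rnT^{-1}$. So $B$ is $(C/\epsilon)$-comparable to $A/n$. Lemma 2 gives $C\epsilon^{-3\nu}$ matrices, depending only on $A$, one of which satisfies $B\preceq G\preceq(1+\epsilon)B$. Put them all in $\mathcal G$, for every member of $\mathcal F$.

For this $G$ we have $N\ln\det(S^{-1}G)\le r\epsilon N$, and

$$\sum_i\tau_iv_i^TG^{-1}v_i\le rN+\epsilon n\operatorname{tr}(T^{-1}NS)\le rN+r\epsilon n.$$

Thus $G$ fits the component. □

## 4. The Last Component

Choosing all $k$ components from $\mathcal G$ would give the exponent $dk$. We now show that one of them needs far fewer candidates, provided that it may hand some points to the others.

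In the application, $n\sigma_i$ bounds the cost of handing over point $i$. It is essentially a squared distance to the other components, as in the seeding of Arthur and Vassilvitskii (2007). The reweighting that opens the proof is an idea of Cohen et al. (2015).

**Theorem 2** *For any positive numbers $\sigma_1,\dots,\sigma_n$, there is a set $\mathcal L(\sigma)$ of at most $C\epsilon^{-14\nu}$ positive definite matrices with the following property. Suppose that $\tau\in[0,1]^n$ and $G\in\mathcal G$ satisfy*

$$\sum_i(1-\tau_i)\sigma_i\le2kr,\qquad\sum_i\tau_iv_i^TG^{-1}v_i\le2rn.\tag{6}$$

*Then there are $G'\in\mathcal L(\sigma)$ and a set $J$ of indices such that*

$$G'\preceq(1+\epsilon)G,\qquad\sum_{i\in J}\tau_i\sigma_i\le C\epsilon^2,\qquad\sum_{i\notin J}\tau_iv_i^T(G'^{-1}-G^{-1})v_i\le C\epsilon n.\tag{7}$$

**Proof:** Fix $\theta>0$ with $\theta I\preceq nG$ for all $G\in\mathcal G$. Start with all $w_i=1$, and maintain $W=\theta I+\sum_iw_iv_iv_i^T$. While some index satisfies

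$$w_iv_i^TW^{-1}v_i>\sigma_i/(4kr),$$

halve that $w_i$. The process ends because $W\succeq\theta I$.

Let $E$ be the set of indices that were ever halved. As $W$ only decreases, each $i\in E$ ends with $w_iv_i^TW^{-1}v_i\ge\sigma_i/(8kr)$. The left sides sum to at most $r$, so

$$\sum_{i\in E}\sigma_i\le8kr^2.\tag{8}$$

Put $z_i=v_i/\sqrt{\sigma_i}$. Let $Q\subseteq E$ be an $\epsilon^2$-net, under the measure $\sigma$, for the sets $\{i\in E:z_i^TXz_i\le1<z_i^TYz_i\}$ with $X,Y$ symmetric. Then $|Q|\le C\epsilon^{-3}$. None of $W,E,Q$ depends on $\tau$ or $G$.

Now let $\tau$ and $G$ satisfy (6). The stopping rule gives $\sum_i(1-\tau_i)w_iv_i^TW^{-1}v_i\le1/2$, and hence $\sum_i(1-\tau_i)w_iv_iv_i^T\preceq W/2$. Therefore

$$W\preceq2\Big(\theta I+\sum_i\tau_iv_iv_i^T\Big)\preceq CnG.$$

Define

$$H=\{i\in E:z_i^T(nG)^{-1}z_i\le\epsilon^{-2}\},\qquad A=W+\sum_{i\in Q\cap H}z_iz_i^T.$$

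Then $A\preceq C\epsilon^{-5}nG$. The set $Q\cap H$ is determined by the position of $G^{-1}$ relative to $|Q|$ hyperplanes in $\mathbb R^\nu$. So $A$ has at most $C\epsilon^{-3\nu}$ possible values.

The matrix $B=(G^{-1}+\epsilon nA^{-1})^{-1}\preceq G$ is $C\epsilon^{-5}$-comparable to $A/n$. For each possible $A$, put in $\mathcal L(\sigma)$ the $C\epsilon^{-11\nu}$ matrices given by Lemma 2. One of them satisfies $B\preceq G'\preceq(1+\epsilon)B$, which proves the first inequality in (7).

Let $J$ be the union of $E\setminus H$ and $J'=\{i\in H:z_i^TA^{-1}z_i>1\}$. On $E\setminus H$ we have $\sigma_i\le\epsilon^2v_i^T(nG)^{-1}v_i$, so these indices contribute at most $2r\epsilon^2$ to $\sum_J\tau_i\sigma_i$. The set $J'$ misses $Q$ by the definition of $A$. By the net property and (8), it contributes at most $8kr^2\epsilon^2$. This proves the second inequality.

Finally, $w_i=1$ outside $E$ and $A\succeq W$, so $\sum_{i\notin E}v_i^TA^{-1}v_i\le r$. For $i\in E\setminus J$ we have $v_i^TA^{-1}v_i\le\sigma_i$. Since $G'^{-1}-G^{-1}\preceq\epsilon nA^{-1}$, the third inequality follows from (8). □

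## 5. Algorithm

Write $\Theta(\pi,G_1,\dots,G_k)$ for the configuration with weights $\pi_j$ and densities $\phi_{G_j}$. Algorithm 1 combines the two constructions.

**Algorithm 1** Restart List (data set, component number $k$, accuracy $\epsilon$)

1. Build $\mathcal G$ by Theorem 1.
2. **For each** $g\in\{1,\dots,\lceil1/\epsilon\rceil\}^k$, **each** label $j_0$, and **each** choice of $G_j\in\mathcal G$ for $j\ne j_0$:
   - Set $\pi_j=g_j/\sum_lg_l$ for all $j$.
   - Set $\sigma_i=(1+\min_{j\ne j_0}v_i^TG_j^{-1}v_i)/n$ for all $i$.
   - Build $\mathcal L(\sigma)$ by Theorem 2.
   - Output $\Theta(\pi,G_1,\dots,G_k)$ for each $G_{j_0}\in\mathcal L(\sigma)$.

**Theorem 3** *Let $h>0$, and run Algorithm 1 with $\epsilon=\min\{1/2,ch/n\}$ for a small enough constant $c$. It outputs at most*

$$Cn^{d(k-1)}(1+n/h)^{33kd^2}$$

*configurations. Every maximal region $R$ of depth $h$, with peak $\Theta^*$, contains an output whose log likelihood is at least $\ell(\Theta^*)-h/2$. EM started from this output stays in $R$.*

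**Proof:** The number of outputs is at most $C\epsilon^{-k}(n^d\epsilon^{-3\nu-3})^{k-1}\epsilon^{-14\nu}$. The exponent of $1/\epsilon$ is at most $11k\nu\le33kd^2$.

Let $\Phi^*=(\tau_{ij})$ be the posterior at $\Theta^*$, and let $N_j$ be the masses. For every $j$, choose $G_j\in\mathcal G$ fitting component $j$, and put $g_j=\lceil N_j/(\epsilon n)\rceil$. The resulting weights satisfy $\pi_j\ge N_j/(n(1+k\epsilon))$. Let $\Theta^1=\Theta(\pi,G_1,\dots,G_k)$.

For a configuration given by matrices, let $\tilde L\le L$ be obtained by replacing each log density with the right side of (2). Equality holds in (2) for the moment matrices of $\Theta^*$. Hence (3) gives

$$\tilde L(\Theta^1,\Phi^*)\ge\ell(\Theta^*)-k(r+1)\epsilon n.\tag{9}$$

Choose $j_0$ to maximize $\frac12\ln\det G_j-\ln\pi_j$, so that it is the flattest component. Define $\sigma$ as in the algorithm. By (3),

$$\sum_i(1-\tau_{ij_0})\sigma_i\le1+\frac1n\sum_{j\ne j_0}\sum_i\tau_{ij}v_i^TG_j^{-1}v_i\le2kr.$$

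The second condition in (6) also follows from (3). So Theorem 2 applies to $\tau_i=\tau_{ij_0}$ and $G=G_{j_0}$, and gives $G'$ and $J$.

Form $\Phi'$ from $\Phi^*$ as follows. For each $i\in J$, move the mass $\tau_i$ from $j_0$ to a label attaining the minimum in $\sigma_i$. By the choice of $j_0$, this lowers the terms of $\tilde L$ other than the entropy by at most $n\tau_i\sigma_i/2$.

Merging masses $a=\tau_i$ and $b\le1$ lowers the entropy by

$$a\ln(1+b/a)+b\ln(1+a/b)\le2\sqrt{ab}\le2\sqrt{\tau_i}.$$

Since $\sigma_i\ge1/n$, (7) gives $\sum_J\tau_i\le C\epsilon^2n$. By Cauchy–Schwarz, $\sum_J\sqrt{\tau_i}\le C\epsilon n$. Therefore

$$\tilde L(\Theta^1,\Phi')\ge\tilde L(\Theta^1,\Phi^*)-C\epsilon n.\tag{10}$$

Let $\Theta^2$ be $\Theta^1$ with $G_{j_0}$ replaced by $G'$. It is an output of the algorithm. The first and third inequalities in (7) give

$$\tilde L(\Theta^2,\Phi')\ge\tilde L(\Theta^1,\Phi')-C\epsilon n.\tag{11}$$

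For small enough $c$, the losses in (9)–(11) total at most $h/2$. Lemma 1 with $\Phi^*$ shows that $\Theta^1\in R$. Lemma 1 with $\Phi'$ then shows that $\Theta^2\in R$, and its last assertion traps the run from $\Theta^2$. □

Disjoint regions contain different outputs, so Theorem 3 proves the upper bound in (1).

## 6. Worst-Case Data Sets

One run cannot be trapped in two disjoint regions. The next theorem therefore limits every scheme that traps a run in each maximal region, whatever its initialization method.

**Theorem 4** *For every $h>0$:*

*(a) $\mathcal N(n,h)\ge cn^{d(k-1)}$, even if we count only regions whose peaks have all weights at least $1/(4k)$.*

*(b) $\mathcal N(n,h)\ge c\big(n/(h+\ln n)\big)^{(k-1)d(d-1)/8}$.*

Part (a) shows that discarding solutions with small components does not reduce the order of the count.

Both constructions use hard labelings. Let $\chi$ assign a label in $\{1,\dots,k\}$ to each point, so that every class affinely spans $\mathbb R^d$. Let $\Phi_\chi$ be its 0–1 matrix, $N_j$ its class sizes, and $\Theta_\chi$ the result of the M-step. Define

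$$R_\chi=\{\Theta:L(\Theta,\Phi_\chi)\ge L(\Theta_\chi,\Phi_\chi)-h-1\}.$$

Since Gaussian log densities are quadratic, this condition is equivalent to

$$n\,\mathrm{KL}(\pi^\chi\|\pi)+\sum_jN_j\,\mathrm{KL}(\phi_j^\chi\|\phi_j)\le h+1.\tag{12}$$

In affine coordinates that make $\phi_j^\chi$ standard, the Gaussian divergence is

$$\tfrac12\big(\operatorname{tr}\Sigma_j^{-1}+\ln\det\Sigma_j-d+\mu_j^T\Sigma_j^{-1}\mu_j\big).$$

Its sublevel sets are compact, and have diameter $O(\sqrt\eta)$ at small levels $\eta$. Inequality (12) also bounds the weights away from zero, so $R_\chi$ is compact.

Call $\chi$ *stable* if

$$\pi_{\chi(i)}\phi_{\chi(i)}(x_i)\ge kn\,\pi_j\phi_j(x_i)\quad\text{for all }\Theta\in R_\chi,\text{ all }i,\text{ and all }j\ne\chi(i).$$

**Lemma 6** *The sets $R_\chi$ of stable labelings are pairwise disjoint maximal regions of depth $h$.*

**Proof:** On $R_\chi$ we have $0\le\ell-L(\cdot,\Phi_\chi)\le n\ln(1+1/n)\le1$. Equality holds in (12) on the boundary, so there $\ell\le L(\Theta_\chi,\Phi_\chi)-h\le\ell(\Theta_\chi)-h$. Every $\Theta\in R_\chi$ determines $\chi$ as its most probable labeling, which gives disjointness. □

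### 6.1. Regions of Arbitrary Depth

**Proof for Theorem 4(a)**

Let $m=\lfloor n/(4kd)\rfloor$, and let $\xi$ be large. For each $j<k$, put $o_j=j\xi^{m+1}e_1$. Take $\lfloor n/(2k)\rfloor$ copies of $o_j$, together with the points

$$o_j+\xi^ae_l,\qquad1\le a\le m,\quad1\le l\le d.$$

At least $n/4$ points remain. Spread them as evenly as possible over the $2d$ locations $\pm\xi^{m+2}e_l$.

Choose thresholds $a_{jl}\in\{1,\dots,m\}$. Give label $j<k$ to the copies of $o_j$ and to the points $o_j+\xi^ae_l$ with $a\le a_{jl}$. Give all other points label $k$. This produces $m^{d(k-1)}$ labelings. We show that all are stable as $\xi\to\infty$ with $n$ and $h$ fixed.

Put $D_j=\operatorname{diag}(\xi^{a_{j1}},\dots,\xi^{a_{jd}})$ for $j<k$, and put $D_k=\xi^{m+2}I$ and $o_k=0$. In the coordinates $y=D_j^{-1}(x-o_j)$, class $j$ converges to a multiset that affinely spans $\mathbb R^d$. By (12), uniformly on $R_\chi$,

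$$b^{-1}e^{-b\|y\|^2}\le\det(D_j)\,\pi_j\phi_j(x)\le be^{-\|y\|^2/b},$$

where $b$ depends on $n$ and $h$ but not on $\xi$.

Each point has bounded $\|y\|$ for its own component. For any other component $j<k$, it has $\|y\|\ge\xi/2$. The ratio of that component's density to its own is then at most a power of $\xi$ times $e^{-\xi^2/(4b)}$.

For a point labeled $j<k$, the ratio for component $k$ is at most a constant times $\det D_j/\det D_k\le\xi^{-2d}$. All these ratios tend to zero, so Lemma 6 applies.

At each peak, every point has posterior at least $1-1/n$ for its own label. The weights are therefore at least $1/(4k)$. □

### 6.2. Many More Shallow Regions

In the second construction, every off-diagonal covariance entry can be locked independently at many values.

**Proof for Theorem 4(b)**

Let $\Gamma$ be a large constant. Implied constants in this proof do not depend on $\Gamma$. Put

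$$N=\Big\lfloor\frac n{2k}\Big\rfloor,\qquad\lambda=\Gamma\sqrt{\frac{h+\ln n}n},\qquad\rho=\frac{\lambda N}2,\qquad m=\lfloor(\Gamma\lambda)^{-1/2}\rfloor.$$

If $d=1$ or $\lambda>1/\Gamma$, the claim follows from (a). Otherwise $m\ge1$, $\lambda m\le1/\Gamma$ and $\lambda^2m^2\le\lambda/\Gamma$. Also $m\le n^{1/4}$, and $\rho\to\infty$ with $n$.

*The data.* For each $j<k$, build a group around $o_j=10j\sqrt\rho\,e_1$. For $a<b$ and $s=\pm1$, let $u_{ab}^s=(e_a+se_b)/\sqrt2$. The group has the *outer points*

$$o_j\pm\sqrt{\rho(1+\lambda t)}\,u_{ab}^s,\qquad t\in\{\pm\tfrac12,\pm\tfrac32,\dots,\pm(m-\tfrac12)\}.$$

It also has $N-2md(d-1)$ *inner points*, within distance $O(1)$ of $o_j$, with mean $o_j$ and scatter matrix $(N-2m\rho(d-1))I$. To obtain them, place equally many points at each $o_j\pm\alpha e_l$ and fewer than $2d$ at $o_j$, for a suitable $\alpha=O(1)$.

At least $n/3$ points remain. Spread them as evenly as possible over the locations $\pm\xi e_l$, where $\xi=e^{\rho/(2d)}$.

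*The labelings.* Independently for each group $j$, choose a symmetric integer matrix $Z$ with zero diagonal and entries in $[-m,m]$. Give label $j$ to its inner points and to its outer points with $t<sZ_{ab}$. Give all other points label $k$.

On the line with direction $u_{ab}^s$, class $j$ receives $2(m+sZ_{ab})$ outer points. It therefore has exactly $N$ points, and its mean is $o_j$. Writing $u^\pm$ for $u_{ab}^{\pm1}$, we have

$$u^+u^{+T}+u^-u^{-T}=e_ae_a^T+e_be_b^T,\qquad u^+u^{+T}-u^-u^{-T}=e_ae_b^T+e_be_a^T.$$

The outer points of the class thus have scatter matrix $2m\rho(d-1)I+2\rho Z+O(\rho\lambda m^2)$. Its covariance is $I+\lambda Z+O(\lambda/\Gamma)$.

*Stability.* Every divergence in (12) is $O(\lambda^2/\Gamma^2)$. So, throughout $R_\chi$, the weights are bounded below by a constant, and for $j<k$,

$$\mu_j=o_j+O(\lambda/\Gamma),\qquad\Sigma_j^{-1}=I-\lambda Z+O(\lambda/\Gamma).$$

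Since $(u_{ab}^s)^TZu_{ab}^s=sZ_{ab}$, an outer point $x$ of group $j$ has

$$\ln\pi_j\phi_j(x)=-\frac\rho2-\frac{\rho\lambda}2(t-sZ_{ab})+O(\rho\lambda/\Gamma)+O(1).\tag{13}$$

At an inner point of the group, this log density is $O(1)$. Data points outside the group are at least $8\sqrt\rho$ from $o_j$, and there it is at most $-\rho$.

All data points have norm at most $\xi$, and the covariance of class $k$ is $C$-comparable to $\xi^2I$. Hence, at every data point,

$$\ln\pi_k\phi_k(x)=-\rho/2+O(1).\tag{14}$$

Now $|t-sZ_{ab}|\ge1/2$ and $\rho\lambda\ge\Gamma^2\ln n/(8k)$. For large $\Gamma$, (13) and (14) show that each point prefers its own label by a log ratio of at least $\rho\lambda/8\ge\ln(kn)$. All the labelings are therefore stable. Their number is

$$(2m+1)^{(k-1)d(d-1)/2}\ge(\Gamma\lambda)^{-(k-1)d(d-1)/4},$$

and Lemma 6 gives (b). □

Combining Theorems 3 and 4 determines the count at linear depth, and the order of its logarithm at every depth $h\ge1$.

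**Corollary 1** *For fixed $\delta>0$ and all $h\ge\delta n$, we have $\mathcal N(n,h)=\Theta(n^{d(k-1)})$. For all $h\ge1$ and $n\ge n_0(d,k)$,*

$$\ln\mathcal N(n,h)=\Theta\big(kd\ln n+kd^2\ln(1+n/h)\big),$$

*where the constants in this last estimate are absolute.*

**Proof:** Only the last lower bound needs comment. For $d=1$ it follows from Theorem 4(a), since $\ln(1+n/h)\le2\ln n$. For $d\ge2$, Theorem 4(b) and $\mathcal N\ge1$ give

$$\ln\mathcal N(n,h)\ge\tfrac18(k-1)d(d-1)\ln(1+n/h)-O(\ln\ln n).$$

Average this with the logarithm of the bound in Theorem 4(a). □

## 7. Conclusion

We have bounded the number of maximal regions of a Gaussian mixture likelihood on arbitrary data. For any fixed depth per data point, $\Theta(n^{d(k-1)})$ restarts are necessary in the worst case, and always sufficient, to trap a run in every region. At constant depth the exponent is of order $kd^2$.

The constants in Algorithm 1 are too large for practical use. The lower bounds concern visiting all regions, and do not rule out finding only the best one faster. The exact exponent at depths $n^\gamma$ with $\gamma<1$ remains open. Our upper bound also does not decide whether the number of isolated local optimums, with no restriction on depth, is polynomial in $n$ for every data set.

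## References

Améndola, C., Drton, M., & Sturmfels, B. (2016). Maximum likelihood estimates for Gaussian mixtures are transcendental. *MACIS 2015*. arXiv:1508.06958.

Arthur, D., & Vassilvitskii, S. (2007). k-means++: The advantages of careful seeding. *SODA*.

Blömer, J., Brauer, S., & Bujna, K. (2016). Hard-clustering with Gaussian mixture models. arXiv:1603.06478.

Callahan, P. B., & Kosaraju, S. R. (1995). A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields. *Journal of the ACM*, *42*, 67–90.

Chen, Y., Song, D., Xi, X., & Zhang, Y. (2020). Local minima structures in Gaussian mixture models. arXiv:2009.13040.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., & Sidford, A. (2015). Uniform sampling for matrix approximation. *ITCS*.

Dasgupta, S., & Schulman, L. (2007). A probabilistic analysis of EM for mixtures of separated, spherical Gaussians. *Journal of Machine Learning Research*, *8*, 203–226.

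Dempster, A. P., Laird, N. M., & Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society B*, *39*, 1–38.

Erdős, P. (1964). On extremal problems of graphs and generalized graphs. *Israel Journal of Mathematics*, *2*, 183–190.

Hajek, B. (1988). Cooling schedules for optimal annealing. *Mathematics of Operations Research*, *13*, 311–329.

Haussler, D., & Welzl, E. (1987). ε-nets and simplex range queries. *Discrete & Computational Geometry*, *2*, 127–151.

Hosseini, R., & Sra, S. (2015). Matrix manifold optimization for Gaussian mixtures. *NIPS*.

Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J., & Jordan, M. I. (2016). Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. *NIPS*.

Kalai, G. (1983). Enumeration of Q-acyclic simplicial complexes. *Israel Journal of Mathematics*, *45*, 337–351.

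Kerber, M., & Sharathkumar, R. (2013). Approximate Čech complexes in low and high dimensions. arXiv:1307.3272.

Lucic, M., Faulkner, M., Krause, A., & Feldman, D. (2018). Training Gaussian mixture models at scale via coresets. *Journal of Machine Learning Research*, *18*.

Zhang, Z., Dai, B. T., & Tung, A. K. H. (2008). Estimating local optimums in EM algorithm over Gaussian mixture model. *ICML*.
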